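# On Piecewise Constant Pseudomonotone Operators and Cyclic Pseudomonotonicity: an Ordinal Saks–Yu Theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be an open convex subset of a Banach space and $S$ a subset of the dual. It is shown that every piecewise constant (upper semicontinuous, locally finitely valued) pseudomonotone operator from $K$ into $S$ is cyclically pseudomonotone if and only if no half-spaces with normals in $S$ form a ring, called a necklace, in $K$. This contains the Saks–Yu theorem on monotone operators with finite range, for open convex domains. It also shows that, for upper semicontinuous demand with any number of indivisible goods and money, the two-budget case of the generalized axiom of revealed preference implies the full axiom.
A second necessary and sufficient condition is obtained for quasimonotone operators, with no continuity or finiteness assumption, when $S$ is uniformly positive on some vector.

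## 1. Introduction

Let $X$ be a Banach space and $T$ a multivalued operator from $X$ into $X^*$. Daniilidis and Hadjisavvas [4] introduced cyclic quasimonotonicity and cyclic pseudomonotonicity, and proved that subdifferentials of quasiconvex and pseudoconvex functions have these properties. In the other direction, De Pascale and Pegon [5] recently showed that a cyclically quasimonotone operator on a separable space always has a quasiconvex potential. The cyclic conditions involve arbitrarily many points, so one would like to know when they follow from the two-point conditions. By [4], they do for quasimonotone operators on the real line, but not in general, even for strongly monotone operators in the plane.

The question has two well-known relatives in economics. In demand theory, the weak axiom of revealed preference implies the strong axiom for two goods (Rose [10]), but not for three (Gale [6]). For finite data, Cherchye, Demuynck and De Rock [3] characterized the prices for which the two axioms agree, by a condition on every triple of prices. In mechanism design, cyclic monotonicity expresses implementability [9], and Saks and Yu [11] proved that a monotone operator with convex domain and finite range is cyclically monotone. Their theorem was developed in [1], [2] and [7]. These results concern monotone operators and rest on adding inequalities around a cycle, which is not possible under generalized monotonicity.

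We find the exact counterpart of the Saks–Yu theorem for pseudomonotone operators on open convex sets. In section 2 we define necklaces, and show that each necklace produces a pseudomonotone operator with finite range that is not even cyclically quasimonotone. In section 3 we construct polyhedral level surfaces for piecewise constant pseudomonotone operators. In section 4 we use them to prove the main result, Theorem 4.1: for these operators, necklaces are the only obstruction. In particular, on the whole space a counterexample exists only if some of the values positively span a plane. We apply the theorem to demand for indivisible goods, with arbitrary income effects. We also show that it does not extend to upper semicontinuous operators whose range has a single accumulation point.

In section 5 we drop all continuity and finiteness assumptions, and suppose instead that the values are uniformly positive on some vector. Quasimonotonicity then implies cyclic quasimonotonicity exactly when a certain family of subdomains carries no necklace. This yields a form of Rose's theorem, and an extension of it to $R^3$.

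Local-to-global arguments were applied to the Saks–Yu theorem in [1], and nerves of coverings in [7]. The sweeping argument of section 3 is modelled on Reeb's stability theorem for foliations [8]. No result of these works is needed in the proofs.

## 2. Generalized monotonicity and necklaces

Throughout, $K\subseteq X$ is nonempty, open and convex, and $T:K\to 2^{X^*}$ has nonempty values. The operator $T$ is *pseudomonotone* if, for all $s\in T(x)$ and $t\in T(y)$,

$$\langle s,y-x\rangle\ge 0\ \Longrightarrow\ \langle t,y-x\rangle\ge 0. \tag{2.1}$$

Equivalently, (2.1) holds with both inequalities strict. It is *quasimonotone* if $\langle s,y-x\rangle>0$ implies $\langle t,y-x\rangle\ge0$.

A *chain* from $x_1$ to $x_{m+1}$ consists of points $x_1,\dots,x_{m+1}\in K$ and elements $s_i\in T(x_i)$ such that

$$\langle s_i,x_{i+1}-x_i\rangle\ge0,\qquad i=1,\dots,m. \tag{2.2}$$

A step is *strict* if its inequality is strict, and the chain is *closed* if $x_{m+1}=x_1$. We write $x\preceq y$ if there is a step from $x$ to $y$, and $x\prec y$ if there is a strict one. In these terms, the definitions of [4] read as follows. The operator $T$ is

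(i) *cyclically pseudomonotone*, if no closed chain has a strict step;

(ii) *cyclically quasimonotone*, if no closed chain has only strict steps.

**Definition 2.1.** *The operator $T$ is called piecewise constant if every $T(x)$ is finite and every $x$ has an open neighborhood $U_x\subseteq K$ such that $T(y)\subseteq T(x)$ for all $y\in U_x$.*

For such an operator, the sets $\{x:s\in T(x)\}$ are closed in $K$, and only finitely many values occur on each compact set. Every operator with finite range and closed graph is piecewise constant. So is every upper semicontinuous operator whose values are finite subsets of a lattice in $R^n$.

**Definition 2.2.** *Let $S\subseteq X^*$. An $S$-necklace in $K$ is a family of $k\ge3$ sets*

$$H_i=\{x\in K:\ell_i(x)>0\},\qquad \ell_i(x)=\langle s_i,x\rangle-c_i,\quad s_i\in S,\ c_i\in R,$$

*indexed modulo $k$, such that two sets with different indices meet if and only if the indices are consecutive, and no point belongs to three of the sets.*

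For instance, the sets $\{x_i>0\}$, $i=1,2,3$, form a necklace in the half-space $\{x_1+x_2+x_3<0\}$, but not in $R^3$.

**Lemma 2.3.** *In a necklace, $s_i$ and $s_{i+1}$ are linearly independent, and the image of $K$ under $(\ell_i,\ell_{i+1})$ is a neighborhood of the origin of $R^2$.*

Proof: The union of the other $k-2$ sets is connected. It meets $H_i$ and $H_{i+1}$, but not $H_i\cap H_{i+1}$. Hence it contains a point outside $H_i\cup H_{i+1}$. It follows that all four patterns of membership in $H_i$ and $H_{i+1}$ occur in $K$.

If $s_i,s_{i+1}$ were dependent, at most three patterns could occur. So they are independent, and the image is open and convex. If it missed the origin, some combination $\alpha\ell_i+\beta\ell_{i+1}$ would be positive on $K$. But one of the four patterns makes both terms nonpositive.■

**Proposition 2.4.** *If $K$ contains an $S$-necklace, then there is a pseudomonotone operator on $K$, with closed graph and finite range contained in $S$, which is not cyclically quasimonotone.*

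Proof: Let $\theta(r)=\max\{r,2r\}$. Set $\theta_{k1}=\theta$ and $\theta_{1k}=\theta^{-1}$, and let all other $\theta_{ij}$ be the identity. Say that $i$ *wins* at $x$ if $\ell_i(x)\ge\theta_{ij}(\ell_j(x))$ for all $j$. Put $T(x)=\{s_i: i\text{ wins at }x\}$.

If $\ell_1(x)$ and $\ell_k(x)$ are not both positive, the winners are the maximizers of $\ell_i(x)$. If both are positive, then all other $\ell_i(x)$ are nonpositive, so $1$ or $k$ wins. Thus $T(x)\ne\emptyset$. The graph of $T$ is clearly closed.

Suppose that $i$ wins at $x$, that $j$ wins at $y$, and that $\ell_i(y)\ge\ell_i(x)$. Then

$$\ell_j(y)\ge\theta_{ji}(\ell_i(y))\ge\theta_{ji}(\ell_i(x))\ge\ell_j(x). \tag{2.3}$$

Hence $T$ is pseudomonotone.

Choose small numbers $0<r_1<\dots<r_k<2r_1$. By Lemma 2.3 there are points $y_i\in K$ with

$$\ell_1(y_1)=r_1,\quad \ell_k(y_1)=\theta(r_1),\qquad \ell_{i-1}(y_i)=\ell_i(y_i)=r_i\quad(2\le i\le k). \tag{2.4}$$

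The index $i$ wins at $y_i$. Moreover, $\langle s_i,y_{i+1}-y_i\rangle=r_{i+1}-r_i>0$ for $i<k$, and $\langle s_k,y_1-y_k\rangle=\theta(r_1)-r_k>0$.■

## 3. Level surfaces of piecewise constant operators

In this section $T$ is piecewise constant and pseudomonotone. We set

$$g_x(y)=\max_{s\in T(x)}\langle s,y-x\rangle .$$

The first lemma shows that the sets $\{g_x=0\}$ fit together locally.

**Lemma 3.1.** *Let $y\in U_x$.*

*(i) For every $t\in T(y)$, the numbers $\langle t,y-x\rangle$ and $g_x(y)$ have the same sign (positive, zero or negative).*

*(ii) If $g_x(y)=0$, then $g_x$ and $g_y$ have the same sign on $U_x\cap U_y$.*

Proof: (i) Since $t\in T(x)$, we have $\langle t,y-x\rangle\le g_x(y)$. Combine this with (2.1) and its strict form.

(ii) Let $y'\in U_x\cap U_y$ and $t\in T(y')\subseteq T(y)$. By (i), $\langle t,y-x\rangle=0$, so $\langle t,y'-x\rangle=\langle t,y'-y\rangle$. Now apply (i) to both sides.■

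Let $E$ be an affine subspace of $X$. A point $y\in K\cap E$ is called *critical in $E$* if $g_y\ge0$ on $E$.

**Lemma 3.2.** *Let $y$ be critical in $E$, and let $x\in K\cap E$. Then $x\prec y$ is impossible. If $x\preceq y$, then $x$ is critical in $E$.*

Proof: We have $y\preceq x$, so the first assertion follows from (2.1).

Let $x\preceq y$ with $x\ne y$, and take $u$ in the open segment $(x,y)$. By (2.1) and the first assertion, $\langle t,y-u\rangle=0$ for all $t\in T(u)$. If $u$ were not critical in $E$, there would be $u'\in E\cap U_u$ with $g_u(u')<0$. Any $t\in T(u')$ would then satisfy $\langle t,y-u'\rangle=\langle t,u-u'\rangle>0$, contrary to the first assertion.

So $u$ is critical in $E$. For $u$ near $x$ we have $T(u)\subseteq T(x)$, and therefore $x$ is critical in $E$.■

We now fix $z\in K$ and points $x_1,\dots,x_m$ with $x_i\prec z$. After a translation, $z=0$. Call $s\in T(u)$ *visible* if $\langle s,u\rangle<0$. Let $V$ be the open set of those $u\in K$ for which all elements of $T(u)$ are visible. For $u\in V$ put

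$$\varphi_u(w)=\min_{s\in T(u)}\frac{\langle s,w\rangle}{\langle s,u\rangle}.$$

This function is concave and positively homogeneous, and $\varphi_u(w)=1$ if and only if $g_u(w)=0$. By Lemma 3.1(ii) and homogeneity,

$$y\in U_u\cap V,\ \ \varphi_u(y)=1\ \Longrightarrow\ \varphi_y=\varphi_u\ \text{ near } y. \tag{3.1}$$

For $\tau\in[0,1]$, let $C_\tau$ be the convex cone generated by the points $(1-\tau)x_1+\tau x_i$, and let $C=C_1$. By pseudomonotonicity, every $t\in T(0)$ is negative on $C\setminus\{0\}$. So the cones $C_\tau$ are pointed, and they increase continuously from a ray to $C$.

**Definition 3.3.** *A sheet over $C_\tau$ is a function $\varphi$ on $C_\tau$ with the following properties. It is a minimum of finitely many linear functionals and is positive off the origin. Its surface $L=\{u\in C_\tau:\varphi(u)=1\}$ lies in $K$. Finally, each $u\in L$ admits a visible $s\in T(u)$ with*

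$$\varphi\le s/\langle s,u\rangle\quad\text{on } C_\tau. \tag{3.2}$$

*Such an $s$ is said to support the sheet at $u$.*

The surface $L$ is compact and connected, so there are only finitely many supporting elements. By (3.2), the number $\langle s,u\rangle$ equals $\max_L s$ and thus depends only on $s$. We call it the *level* $c_s$ of $s$. Then $\varphi=\min_s s/c_s$, the minimum being taken over the supporting elements.

**Lemma 3.4.** *Let $\varphi$ be a sheet with surface $L$, and let $u\in L$.*

*(i) For every $y\in L$ near $u$, some $s$ supports $\varphi$ at both $y$ and $u$. In particular, $\langle s,y-u\rangle=0$ and $g_u(y)=0$.*

*(ii) Every visible element of $T(u)$ supports $\varphi$ at $u$.*

*(iii) If $u\in V$, then $\varphi=\varphi_u$ near $u$. Two sheets over the same cone coincide if their surfaces lie in $V$ and meet.*

Proof: (i) The finitely many closed sets $\{y\in L:s\in T(y),\ \langle s,y\rangle=c_s\}$ cover $L$. Those which do not contain $u$ miss a neighborhood of $u$. The last equality follows from Lemma 3.1(i).

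(ii) Let $s\in T(u)$ be visible. By (i) and homogeneity, the convex function $s/\langle s,u\rangle-\varphi$ has the local minimum $0$ at $u$. This minimum is global.

(iii) The first assertion follows from (i) and homogeneity. It shows that the intersection of the two surfaces is open and closed in each of them.■

**Lemma 3.5.** *Let $\varphi_n$ be sheets over $C_{\tau_n}$ whose surfaces $L_n$ lie in a compact set $N\subseteq K\setminus\{0\}$. Suppose that their levels stay away from $0$, which is automatic if $N\subseteq V$. Then, along a subsequence, $\tau_n\to\tau$ and $\varphi_n$ converges to a sheet over $C_\tau$. Its surface is the set of limits of convergent sequences $u_n\in L_n$.*

Proof: Only finitely many values of $T$ occur on $N$, each on a compact set. This gives the remark about $N\subseteq V$. It also lets us assume that all $\varphi_n$ have the same supporting elements, that their levels converge to numbers $c_s<0$, and that $\tau_n\to\tau$. Put $\varphi=\min_s s/c_s$.

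Given $w\in C_\tau\setminus\{0\}$, choose $w_n\in C_{\tau_n}$ tending to $w$. The points $u_n=w_n/\varphi_n(w_n)$ lie in $N$, so $\varphi(w)>0$ and $u_n\to u=w/\varphi(w)\in N$. Some $s$ supports $\varphi_n$ at $u_n$ for infinitely many $n$. Then $s\in T(u)$ and $\langle s,u\rangle=c_s$, so $s$ supports $\varphi$ at $u$.

Conversely, every cluster point of a sequence $u_n\in L_n$ lies in $C_\tau$ and satisfies $\varphi=1$.■

**Lemma 3.6.** *Let $N\subseteq V\cap C$ be compact, let $N^\circ$ be its interior relative to $C$, and let $y\in N^\circ\cap C_0$. Then there is a sheet over some $C_\tau$, with $y\in L\subseteq N$, such that $\tau=1$ or $L\not\subseteq N^\circ$.*

Proof: Let $\tau$ be the supremum of the parameters for which there is a sheet with $y\in L\subseteq N^\circ$. The parameter $0$ qualifies. By Lemma 3.5 there is a sheet $\varphi$ over $C_\tau$ with $y\in L\subseteq N$. Suppose that $\tau<1$ and $L\subseteq N^\circ$. We obtain a contradiction by extending $\varphi$.

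Let $\Sigma$ be the unit sphere of the finite-dimensional space spanned by $C$. For each $u\in L$ choose a closed neighborhood $B_u$ of $u/\|u\|$ in $\Sigma$, so small that

- $\varphi_u=\varphi$ on $B_u\cap C_\tau$, and
- $\varphi_u(w)>0$ and $w/\varphi_u(w)\in U_u\cap V$ for all $w\in B_u$.

Keep finitely many of these sets whose interiors cover $\Sigma\cap C_\tau$.

If $w\in B_u\cap B_{u'}\cap C_\tau$, then by (3.1) both $\varphi_u$ and $\varphi_{u'}$ agree with $\varphi_{w/\varphi(w)}$ near $w$. By compactness, $\Sigma\cap C_\tau$ has a neighborhood $O$ in $\Sigma$, covered by the chosen interiors, such that $\varphi_u=\varphi_{u'}$ on each set $O\cap B_u\cap B_{u'}$. So for $\tau'$ slightly larger than $\tau$, these functions define a continuous, positively homogeneous extension $\tilde\varphi$ of $\varphi$ to $C_{\tau'}$.

The extension is locally concave on the convex set $C_{\tau'}\setminus\{0\}$, hence concave. By (3.1), it agrees with $\varphi_p$ near each point $p$ of its surface. By concavity, every element of $T(p)$ then satisfies (3.2). Only finitely many values occur on this compact surface, so $\tilde\varphi$ is a sheet. Its surface lies in $N^\circ$ when $\tau'$ is close to $\tau$, which contradicts the choice of $\tau$.■

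We now start with a sheet close to the origin and push it outwards, until it reaches one of the points $x_i$.

**Proposition 3.7.** *There is a sheet $\varphi$ over $C$ with $\min_i\varphi(x_i)=1$.*

Proof: Let $\mathcal F$ be the family of sheets over $C$ with $L\subseteq V$ and $\varphi(x_i)>1$ for all $i$.

*Step 1: $\mathcal F$ is nonempty.* There are constants $0<\kappa\le M$ such that $\kappa\|w\|\le-\langle t,w\rangle\le M\|w\|$ for all $t\in T(0)$ and $w\in C$. In particular, $(U_0\cap C)\setminus\{0\}\subseteq V$. If $u,u'$ lie on a surface contained in $U_0$, then (3.2) gives $\kappa\|u\|\le M\|u'\|$.

Apply Lemma 3.6 to a small $y\in C_0\setminus\{0\}$ and to

$$N=\Big\{u\in C:\ \frac{\kappa}{2M}\|y\|\le\|u\|\le\frac{2M}{\kappa}\|y\|\Big\}.$$

The resulting surface lies in $N^\circ$, so $\tau=1$. For $y$ small enough, the sheet belongs to $\mathcal F$.

*Step 2: the limit sheet.* By Lemma 3.4(iii), distinct members of $\mathcal F$ differ at every point of $C\setminus\{0\}$. So $\mathcal F$ is totally ordered. Choose a nonincreasing sequence $\varphi_n\in\mathcal F$ such that $\varphi_n(x_1)$ tends to $\inf\{\psi(x_1):\psi\in\mathcal F\}$.

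By concavity, the surfaces lie in the compact set $co\{0,x_1,\dots,x_m\}\cap\{\varphi_1\ge1\}$, which is contained in $K\setminus\{0\}$. Each supporting element is negative on this set, and only finitely many occur, so the levels stay away from $0$. Lemma 3.5 gives a limit sheet $\varphi$ over $C$, with surface $L$, such that $\varphi(x_i)\ge1$ for all $i$.

Assume, for a contradiction, that all these inequalities are strict.

*Step 3: $L\subseteq V$.* Suppose that $u\in L$, $t\in T(u)$ and $\langle t,u\rangle\ge0$. Let $s$ support $\varphi$ at $u$. Let $D$ be the face of $C$ containing $u$ in its relative interior, and $E$ the linear span of $D$.

Take $d\in E$. For small $\varepsilon>0$, Lemma 3.4(i) shows that $g_u$ vanishes at the point $(u+\varepsilon d)/\varphi(u+\varepsilon d)$ of $L$. Since $\varphi(u+\varepsilon d)=1+\varepsilon\varphi'(u;d)$, this gives

$$\langle t,d\rangle\le\varphi'(u;d)\,\langle t,u\rangle\le\frac{\langle t,u\rangle}{\langle s,u\rangle}\,\langle s,d\rangle .$$

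The same holds for $-d$. So on $E$ the functional $t$ is a nonpositive multiple of $s$, and $u$ is critical in $E$.

The set $L\cap D$ is connected. By Lemmas 3.4(i) and 3.2, all its points are critical in $E$. The face $D$ contains some $x_i$, so $p=x_i/\varphi(x_i)$ is critical in $E$. But $x_i\prec0$ and $\varphi(x_i)>1$ give $x_i\prec p$, contradicting Lemma 3.2.

*Step 4: the sheet can be pushed further.* Choose $\delta\in(0,1)$ so small that $1+\delta<\min_i\varphi(x_i)$ and

$$N=\{u\in C:|\varphi(u)-1|\le\delta\}\subseteq V .$$

Let $p=x_1/\varphi(x_1)$. For large $n$, apply Lemma 3.6 to $y_n=(1+1/n)p$, obtaining sheets $\psi_n$.

Suppose that infinitely many of their surfaces are not contained in $N^\circ$. Then Lemma 3.5 gives a sheet over some $C_\tau$ whose surface lies in $V$, contains $p$, and contains a point where $\varphi=1\pm\delta$. By Lemma 3.4(iii) this sheet is the restriction of $\varphi$, which is absurd.

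Hence some $\psi_n$ is a sheet over $C$ with surface in $N$. Then $\psi_n\ge\varphi/(1+\delta)$, so $\psi_n\in\mathcal F$. But $\psi_n(x_1)<\varphi(x_1)$, contradicting Step 2.■

We return to an arbitrary $z\in K$. A chain (2.2) is called a *$z$-chain* if $\langle s_i,z-x_i\rangle>0$ for $i=1,\dots,m$.

**Proposition 3.8.** *(i) No closed $z$-chain has a strict step.*

*(ii) If $x\prec z$ and $y\prec z$, then exactly one of the following holds:*

*(a) some $z$-chain from $x$ to $y$ has a strict step;*

*(b) some $z$-chain from $y$ to $x$ has a strict step;*

*(c) there are $z$-chains from $x$ to $y$ and from $y$ to $x$.*

Proof: We may take $z=0$.

(i) Apply Proposition 3.7 to the points of the chain. If $\varphi(x_i)=1$, then Lemma 3.4(ii) and (2.2) give

$$1\le\varphi(x_{i+1})\le\langle s_i,x_{i+1}\rangle/\langle s_i,x_i\rangle\le1 .$$

So this step is not strict, and $\varphi(x_{i+1})=1$. Continue around the chain.

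(ii) The alternatives exclude each other by (i). Apply Proposition 3.7 to $x$ and $y$. By symmetry we may assume $\varphi(y)=1$. By Lemma 3.4(i) and connectedness, any two points of $L$ are joined by $z$-chains in both directions. If $\varphi(x)=1$, this gives (c). Otherwise a visible element of $T(x)$ gives a strict step from $x$ to $x/\varphi(x)\in L$, and (a) follows.■

## 4. Cyclic pseudomonotonicity

We can now prove the main result.

**Theorem 4.1.** *Let $K$ be a nonempty open convex subset of a Banach space $X$, and let $S\subseteq X^*$. The following are equivalent:*

*(i) Every piecewise constant pseudomonotone operator with domain $K$ and values in $S$ is cyclically pseudomonotone.*

*(ii) Every such operator is cyclically quasimonotone.*

*(iii) $K$ contains no $S$-necklace.*

Proof: Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 2.4. Let $T$ be an operator as in (i) which has a closed chain with a strict step. We construct a necklace.

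For a point $a=(x,s)$ of the graph of $T$, put $H_a=\{z\in K:\langle s,z-x\rangle>0\}$. Let $b=(y,t)$ be a point of the graph with $H_a\cap H_b\neq\emptyset$. Proposition 3.8(ii) applies to $x,y$ for every $z\in H_a\cap H_b$.

A $z$-chain is also a $z'$-chain for all $z'$ near $z$, so each of the three alternatives holds on an open set of points $z$. Since $H_a\cap H_b$ is convex, *the same alternative holds for all $z\in H_a\cap H_b$.* Accordingly we write $a<b$, $b<a$ or $a\approx b$. We write $a\le b$ if $a<b$ or $a\approx b$.

Call $a_1,\dots,a_k$ a *circuit* if, cyclically, $H_{a_i}\cap H_{a_{i+1}}\ne\emptyset$ and $a_i\le a_{i+1}$, with $a_i<a_{i+1}$ at least once.

We first show that the given closed chain is a circuit. None of its points is critical in $X$. Otherwise, by Lemma 3.2, all of them would be critical, and no step could be strict.

Let $a=(x,s)$ and $b=(y,t)$ be consecutive terms. Then $s,t\ne0$ and $\langle s,y-x\rangle\ge0$. If this inequality is strict, or if $t$ is not a negative multiple of $s$, then $H_a\cap H_b$ contains points near $y$.

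We rule out the remaining case, in which $\langle s,y-x\rangle=0$ and $t$ is a negative multiple of $s$. If $x=y$, this point is critical. Otherwise let $u$ be the midpoint of $[x,y]$. By (2.1), all elements of $T(u)$ vanish on $y-x$. For any $d\in X$ and small $\varepsilon>0$, we have $x\preceq u+\varepsilon d$ or $y\preceq u+\varepsilon d$. In both cases (2.1) gives $\langle r,d\rangle\ge0$ for $r\in T(u+\varepsilon d)\subseteq T(u)$. So $u$ is critical, and since $x\preceq u$, so is $x$. This is a contradiction.

Hence $H_a\cap H_b\ne\emptyset$. For $z$ in this set, the step from $x$ to $y$ is a $z$-chain. So $a\le b$, and $a<b$ if the step is strict. Thus a circuit exists.

Now take a shortest circuit $a_1,\dots,a_k$, and write $H_i=H_{a_i}$. The sets $H_i$ have no common point $z$, since otherwise there would be a closed $z$-chain with a strict step. In particular, $k\ge3$.

Suppose that $H_i\cap H_j\ne\emptyset$ for two nonconsecutive indices.

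- If $a_i<a_j$, this relation and the part of the circuit from $a_j$ to $a_i$ form a shorter circuit. The case $a_j<a_i$ is symmetric.
- If $a_i\approx a_j$, we obtain a shorter circuit by closing up whichever of the two parts contains a strict relation.

So only consecutive sets meet. It follows that no point lies in three of the sets if $k\ge4$, and for $k=3$ this was shown above. Thus $H_1,\dots,H_k$ is an $S$-necklace.■

Condition (iii) is often easy to check. On the whole space, it says that the only obstruction is a rotation in a plane, as in [4, Example 3.5].

**Corollary 4.2.** *Every piecewise constant pseudomonotone operator with domain $X$ and values in $S$ is cyclically pseudomonotone if and only if no subset of $S$ positively spans a two-dimensional subspace.*

Proof: Consider a necklace in $X$. Consecutive normals are independent, by Lemma 2.3.

If $k=3$, the theorem of the alternative gives $\sum\lambda_is_i=0$ and $\sum\lambda_ic_i\ge0$, with $\lambda_i\ge0$ not all zero. Since the half-spaces meet in pairs, all $\lambda_i$ are positive. So the normals positively span a plane.

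If $k\ge4$, nonconsecutive normals point in opposite directions. For $k\ge5$ this would make $s_3$ and $s_4$ dependent. So $k=4$, and the normals again positively span a plane.

Conversely, a set which positively spans a plane contains either three vectors which do so, or two independent pairs of oppositely directed vectors. In circular order, the corresponding half-spaces $\{\langle s_i,\cdot\rangle>1\}$ form a necklace.■

**Corollary 4.3.** *Let $T$ be piecewise constant and pseudomonotone on $K$. Then $T$ is cyclically pseudomonotone in each of the following cases:*

*(i) there is $v\in X$ such that $K+v\subseteq K$ and all values of $T$ are positive on $v$;*

*(ii) $K$ is the open positive orthant of $R^n$, and the values of $T$ lie in $-R^n_+$.*

Proof: Any finitely many nonempty sets $H_i$, with normals in the range of $T$, have a common point. In case (i), take $x+rv$ with $x\in K$ and $r$ large. In case (ii), take a point near the origin. So there is no necklace.■

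Case (i) contains the Saks–Yu theorem for open convex domains $\Omega$. Indeed, let $A$ be monotone on $\Omega$ with finite range. Closing its graph preserves these properties. The operator $T(w,h)=A(w)\times\{-1\}$ on $\Omega\times R$ is then monotone and piecewise constant, and (i) holds with $v=(0,-1)$. If $\sum\langle q_i,w_{i+1}-w_i\rangle>0$ around a cycle, with $q_i\in A(w_i)$, one can choose numbers $h_i$ so that all steps between the points $(w_i,h_i)$ are strict. Hence $A$ is cyclically monotone.

We next give an application to demand theory. Consider $n$ indivisible goods and money. At prices $p\in R^n$ and income $m$, a consumer chooses a bundle $q\in D(p,m)\subseteq Z^n$ and keeps the money $\mu=m-p\cdot q$. The choice $(q,\mu)$ is *affordable* at $(p',m')$ if $p'\cdot q+\mu\le m'$.

The generalized axiom of revealed preference (GARP) [12] concerns cycles of budgets, with one choice at each. It requires that if every choice is affordable at the next budget, then none is strictly affordable there.

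**Corollary 4.4.** *Let $D$ be an upper semicontinuous map from the positive prices and incomes to the nonempty finite subsets of $Z^n$. If $D$ satisfies GARP for cycles of two budgets, then it satisfies GARP.*

Proof: The operator $T(p,m)=\{(-q,1):q\in D(p,m)\}$ is piecewise constant, and

$$\langle(-q,1),(p',m')-(p,m)\rangle=m'-p'\cdot q-\mu .$$

So the hypothesis is pseudomonotonicity of $T$, and the conclusion is cyclic pseudomonotonicity. Apply Corollary 4.3(i) with $v=(0,1)$.■

Thus the phenomenon found by Gale [6] disappears when all goods but money are indivisible. No quasilinearity or substitutability is assumed.

The next example shows that piecewise constancy cannot be weakened to upper semicontinuity with countable compact range.

**Example 4.5.** *There is an upper semicontinuous pseudomonotone operator on $R^2\times R$, with nonempty finite values, which is not cyclically quasimonotone, although its range lies in a convergent sequence of $R^2\times\{-1\}$ together with its limit.*

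Proof: Let $e_1,e_2,e_3$ be unit vectors of $R^2$ with sum $0$. Let $\sigma(t)$ be the point of $[1,2]$ nearest to $t$. For integers $k\ge0$, let $F_k$ be the inverse of the increasing homeomorphism $t\mapsto4^{-k}\sigma(t)+t-\sigma(t)$. Put

$$u_{kj}(w,h)=F_k(2^{-k}e_j\cdot w-h).$$

Let $\theta$ be an increasing homeomorphism of $R$, equal to the identity outside $(1,2)$, with $\theta(r)>r$ on $(1,2)$. Set $\theta_{31}=\theta$ and $\theta_{13}=\theta^{-1}$, and let the other $\theta_{jj'}$ be the identity. Say that $(k,j)$ wins if $u_{kj}\ge\theta_{jj'}(u_{k'j'})$ for all $(k',j')$. Define

$$T(w,h)=\{(2^{-k}e_j,-1):(k,j)\text{ wins}\}\quad(w\ne0),\qquad T(0,h)=\{(0,-1)\}.$$

Fix $w\neq0$. For $\sigma\in[1,2]$, the number $\Phi(w,\sigma)=\max_{k,j}(2^{-k}e_j\cdot w-4^{-k}\sigma)$ exists and is positive. It is continuous in both variables and strictly decreasing in $\sigma$. Hence $t=\max_{k,j}u_{kj}(w,h)$ exists, and it is the solution of $h=\Phi(w,\sigma(t))-t+\sigma(t)$. Every maximizing index satisfies

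$$2^{-k}e_j\cdot w-4^{-k}\ge\Phi(w,2)>0. \tag{4.1}$$

If $t\notin(1,2)$, the winners are the maximizers. If $t\in(1,2)$, then $h\ge\Phi(w,2)$, so every index with $u_{kj}>1$ satisfies (4.1). There are finitely many such indices, and they involve at most two values of $j$. The comparisons among them are therefore transitive, and one of them wins. No other index can win.

Thus winners always exist and satisfy (4.1). This inequality bounds $k$ locally on $\{w\ne0\}$, and it gives $2^{-k}<|w|$. So $T$ is upper semicontinuous.

For two points off the axis $w=0$, pseudomonotonicity follows as in (2.3). For two points on the axis it is trivial. For $x=(0,h)$ and $y=(w',h')$ with $w'\neq0$, even monotonicity holds, because $e_j\cdot w'>0$ for each winner at $y$.

Finally, choose $1<r_1<r_2<r_3<\theta(r_1)$. In the plane $h=3$, choose points $y_1,y_2,y_3$ satisfying (2.4) with $\ell_j=u_{0j}=e_j\cdot w-h$. At these points $u_{kj}<1$ for all $k\ge1$. So $(0,j)$ wins at $y_j$, and the three points form a closed chain with only strict steps.■

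## 5. Cyclic quasimonotonicity

We now consider operators with no continuity or finiteness property. Call $S\subseteq X^*$ *uniformly positive* if there is $v\in X$ such that $\langle s,v\rangle\ge\|s\|>0$ for all $s\in S$. Call a set *$S$-convex* if it is an intersection of half-spaces $\{\langle s,\cdot\rangle\le c\}$ with $s\in S$.

**Theorem 5.1.** *Let $K$ be nonempty, open and convex, and let $S$ be uniformly positive. The following are equivalent:*

*(i) Every quasimonotone operator with domain $K$ and values in $S$ is cyclically quasimonotone.*

*(ii) Every pseudomonotone operator with domain $K$ and values in $S$ is cyclically quasimonotone.*

*(iii) There is no $S$-convex set $P$ such that $K\cap\operatorname{int}P$ contains an $S$-necklace.*

Proof: Clearly (i) implies (ii).

Suppose that (iii) fails for $P$. The conditions of Definition 2.2 pass from $K\cap\operatorname{int}P$ to $K\cap P$ by density. So the formula of Proposition 2.4 defines a pseudomonotone operator $T$ on $K\cap P$ which is not cyclically quasimonotone.

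Well-order the inequalities defining $P$. For $x\in K\setminus P$, let $T(x)$ consist of the normal of the first inequality violated by $x$. If $y$ lies in $P$, or its first violated inequality comes later than that of $x$, then $\langle T(x),y-x\rangle<0$. If the first violated inequalities agree, then $T(x)=T(y)$. So the extended operator is pseudomonotone, and (ii) fails.

Suppose finally that (i) fails for $T$. Take a shortest closed chain with only strict steps, with terms $(x_i,s_i)$, $i=1,\dots,k$. By quasimonotonicity, $k\ge3$. Put

$$P=\bigcap_{s\in S}\Big\{x:\langle s,x\rangle\le\max_j\langle s,x_j\rangle\Big\},\qquad H_i=\{x\in K\cap\operatorname{int}P:\langle s_i,x-x_i\rangle>0\}.$$

The set $P$ contains the unit ball centered at $x_1-v$, so its interior is dense in it. For small $\varepsilon>0$, the point $x_{i+1}+\varepsilon(x_{i+2}-x_{i+1})$ lies in $K\cap P$ and satisfies the strict inequalities defining $H_i$ and $H_{i+1}$. Hence $H_i\cap H_{i+1}\ne\emptyset$.

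Let $x\in K\cap\operatorname{int}P$ and $t\in T(x)$. Since $t\in S$ and $t\ne0$, there is $j$ with $\langle t,x_j-x\rangle>0$. If $x\in H_i$, then $x,x_j,x_{j+1},\dots,x_i,x$ is a closed chain with only strict steps. It has at least $k$ steps, so $i\in\{j-2,j-1\}$. Thus $x$ lies in at most two of the sets $H_i$, and these are consecutive. So the sets form a necklace.■

In the plane, (iii) holds for every uniformly positive $S$, and we recover Rose's theorem [10] in quasimonotone form. Indeed, given a necklace, choose $s_i$ extreme in angle. After reversing the order if necessary, $\ell_{i+1}=\alpha\ell_i+\beta\ell_{i-1}+\gamma$ with $\alpha\ge0$ and $\beta>0$. A point of $H_{i-1}\cap H_i$ shows that $\gamma<0$. By Lemma 2.3 there are points where $\ell_i$ and $\ell_{i+1}$ are positive and arbitrarily small. These points lie in three of the sets, a contradiction.

In $R^3$ the answer is also explicit.

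**Corollary 5.2.** *Let $Q\subseteq R^2$ be bounded. Every quasimonotone operator with domain $R^2\times R$ and values in $Q\times\{-1\}$ is cyclically quasimonotone if and only if no point of $Q$ lies in the interior of $co\,Q$.*

Proof: The set $S=Q\times\{-1\}$ is uniformly positive, and the whole space contains no $S$-necklace. Any other nonempty $S$-convex set $P$ is the epigraph of a finite function $f$, which is a supremum of affine functions with slopes in $Q$. The traces of the relevant half-spaces on $\operatorname{int}P$ have the form $\{f(w)<h<a_i(w)\}$, where $a_i$ is affine with slope in $Q$. They have the same pattern of intersections as the open convex sets $W_i=\{a_i>f\}\subseteq R^2$.

If $q_0\in Q$ is interior to $co\,Q$, take $f(w)=q_0\cdot w$. The vectors $q-q_0$, $q\in Q$, positively span the plane, so the proof of Corollary 4.2 provides a necklace.

Conversely, suppose that no point of $Q$ is interior to $co\,Q$, and that a necklace exists. By the nerve theorem, $\bigcup W_i$ has the homotopy type of a circle. So it contains a closed curve $\Gamma$ with nonzero winding number about some point $w_0\notin\bigcup W_i$.

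Put $\psi=\max_i a_i$. Then $\psi(w_0)\le f(w_0)$, and $\psi-f\ge\eta$ on $\Gamma$ for some $\eta>0$. Choose an affine function $a\le f$, with slope $q\in Q$, such that $a(w_0)>f(w_0)-\eta$. Choose $d\ne0$ with $(q'-q)\cdot d\le0$ for all $q'\in Q$.

Along the ray from $w_0$ in the direction $d$, the function $\psi-a$ does not increase. Hence $\psi-f\le\psi-a<\eta$ on this ray. So the ray misses $\Gamma$, a contradiction.■

In particular, let $Q$ consist of the vertices and the center of a triangle. We obtain a pseudomonotone operator on $R^3$, with four values, which is not cyclically quasimonotone. The closure of its graph defines a piecewise constant quasimonotone operator. So in Corollary 4.3(i) one can neither drop upper semicontinuity nor weaken pseudomonotonicity to quasimonotonicity.

One case lies between Theorems 4.1 and 5.1 and is not settled here: that of upper semicontinuous pseudomonotone operators whose range has accumulation points. Example 4.5 shows that the absence of necklaces in $K$ is then no longer sufficient.
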